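# A Delta-Matroid Approach to Stable Matchings with Lower Quotas and Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokoi studied two-sided markets in which the feasible sets of each agent form a generalized matroid. Given a membership oracle and one feasible set per agent, her algorithm finds a stable matching, or reports that none exists, in $O(|E|^3)$ time, where $E$ is the set of possible partnerships.

We obtain the same bound, with the same oracles, for arbitrary delta-matroids on arbitrary graphs. Each agent has additive weights of nonzero, distinct magnitudes. Stability is defined as for Fleiner's kernels, and agrees with Yokoi's notion in her model. For generalized matroids our algorithm takes only $O(\sum_k \deg(k)^2)$ time, and we prove a matching query lower bound. If weights of both signs are allowed, admitting any one family that is not a delta-matroid makes the problem NP-complete. Finally, using a recent algorithm for $\ell_1$-nonexpansive maps, we extend polynomial solvability to integer allocations on jump systems, with quantities encoded in binary and generic separable concave utilities.

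## 1 Introduction

Lower quotas can destroy the existence of a stable matching in the model of Gale and Shapley [14]. It is therefore natural to ask for which constraints existence can be decided efficiently. Huang [16] and Fleiner and Kamiyama [13] solved the problem for upper and lower quotas on a laminar family. Yokoi [24, Theorem 4.13] extended this to generalized matroids (g-matroids), with running time $O(|E|^3)$. Iwata and Yokoi [18] later gave a strongly polynomial algorithm for stable allocations in polymatroid intersection.

Other work removes the assumption that the market has two sides. Fleiner [12] extended the roommates algorithm of Irving [17] to substitutable, size-monotone choice functions, which include those of ordered matroids. Karzanov [19] treated the integer version, with a weakly polynomial bound under an additional "gapless" condition.

In all these models, partners are substitutes. This fails for a hospital that must either close or meet its lower quota. Biró et al. [2] showed that such hospitals make the problem NP-complete, while Boehmer and Heeger [3] gave a polynomial algorithm for lower quotas at most two. The feasible sets of their hospitals need not form g-matroids, but they do form delta-matroids. We show that this property suffices, in the following two models.

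**Stable Matchings on Delta-Matroids** The agents are the vertices of any graph. Agent $k$ has a delta-matroid on its set $E_k$ of incident edges, given by a membership oracle and one feasible set. It also has edge weights of nonzero, distinct magnitudes. Stability is of kernel type (Definition 5.1), and specializes to the notions of [24] and of the quota-two model of [3].

Let $\sigma=\sum_k|E_k|^2$, and let $m_0$ be the total degree of the agents not promised to have g-matroids. Our main result (Theorem 5.5) finds a stable matching, or reports that none exists, in time

$$O((1+m_0)\,\sigma).$$

This is always $O(|E|^3)$. In the model of [24], where $E=I\times J$ and $m_0=0$, it is $O(|E|(|I|+|J|))$, which is $O(|E|^{3/2})$ for sides of equal size. Quadratic bounds were already known for matroids in two-sided markets (see, e.g., [7]).

The result is best possible in two respects.

- For g-matroids, $\Omega(\sigma)$ queries are needed on every bipartite graph without single-edge components (Theorem 6.1).
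- With weights of both signs, any one family that is not a delta-matroid, used together with ordinary quotas, makes the problem NP-complete (Theorem 6.2).

The key observation is that the rejections of a delta-matroid agent are a nonexpansive function of its offers in the Hamming metric. This connects the problem to the stable networks of Mayr and Subramanian [20, 23] and Feder [10]. Feder showed that fixed points of nonexpansive maps of the hypercube can be found in polynomial time. To reach the bound above, we give an algorithm that changes one coordinate at a time. It makes quadratically many changes in general, and linearly many for order-reversing maps.

**Stable Allocations on Jump Systems** Here each edge carries an integer between $0$ and $B$. Each agent has a jump system, given by the same kind of oracle, and a generic separable concave utility. We decide existence and find a stable allocation, on any graph, in time polynomial in $|E|$, $\log B$ and the bit length of the utilities (Theorem 7.7). The proof rounds an approximate fixed point obtained from the algorithm of Fan and Kim [9]. The bound is weakly polynomial, so it does not supersede [18] for polymatroids.

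Sections 2 and 3 treat delta-matroids and preferences on them. Section 4 gives the fixed point algorithm, and Section 5 applies it to stable matchings. Section 6 proves the two lower bounds. Section 7 treats jump systems.

## 2 Generalized Matroids and Delta-Matroids

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. The symmetric difference is $X\triangle Y$, and $d(X,Y)=|X\triangle Y|$. To *flip* $e$ is to replace $X$ by $X\triangle\{e\}$. In the expression $X\triangle\{e,e'\}$ we allow $e=e'$.

Let $S$ be a finite set and $\mathcal J\subseteq 2^S$ a nonempty family. The pair $(S,\mathcal J)$ is a *delta-matroid* [4] if the following holds.

(D) For $X,Y\in\mathcal J$ and $e\in X\triangle Y$, some $e'\in X\triangle Y$ satisfies $X\triangle\{e,e'\}\in\mathcal J$.

The members contained in a given set again form a delta-matroid, provided there are any. The pair is a *g-matroid* if, for all $X,Y\in\mathcal J$ and $e\in Y\setminus X$, both of the following hold.

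(J1) $X+e\in\mathcal J$, or $X+e-e'\in\mathcal J$ for some $e'\in X\setminus Y$.

(J2) $Y-e\in\mathcal J$, or $Y-e+e'\in\mathcal J$ for some $e'\in X\setminus Y$.

The next observation is immediate from these axioms.

**Observation 2.1.** Every g-matroid is a delta-matroid. If a g-matroid contains $X$ and $X+e+e'$, then it contains $X+e$ and $X+e'$. ■

The following standard examples need not be g-matroids.

**Example 2.2.** Let $L\subseteq\{0,\dots,|S|\}$ be a nonempty set whose consecutive members differ by at most two. The sets with size in $L$ form a delta-matroid. Indeed, if neither of $X,Y$ contains the other, a swap preserves the size. Otherwise one or two flips reach the next size in $L$. The choice $L=\{0,2,3,\dots,u\}$ describes a hospital with lower quota two that may close. Parity constraints are another case. ■

**Example 2.3.** An institute employs people in teams of two, and a graph on $S$ records who can work together. The vertex sets of matchings form a delta-matroid [5]. Axiom (D) follows by exchanging along the alternating path that starts at $e$. ■

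## 3 Preferences on Delta-Matroids

Throughout this section, $(S,\mathcal J)$ is a delta-matroid.

### 3.1 Optimal Sets

A weight $w:S\to\mathbf R$ is *generic* if the numbers $|w(e)|$ are nonzero and distinct. We put $w(X)=\sum_{e\in X}w(e)$. The *heaviest* element of a set is the one with the largest $|w(e)|$.

A set $X$ is *right at* $e$ if either $e\in X$ and $w(e)>0$, or $e\notin X$ and $w(e)<0$. We say that $X$ *beats* $Y\ne X$ if $X$ is right at the heaviest element of $X\triangle Y$. This is a lexicographic total order. The first lemma is the greedy theorem of Bouchet [4].

**Lemma 3.1.** For generic $w$, the member $X^*$ that beats all other members is the unique maximizer of $w$ over $\mathcal J$. For every other $X\in\mathcal J$, some $X\triangle\{e,e'\}\in\mathcal J$ has larger weight than $X$.

*Proof.* Let $e$ be the heaviest element of $X\triangle X^*$, and apply (D) to $X,X^*,e$. Flipping $e$ gains $|w(e)|$. If $e'\neq e$, flipping $e'$ loses at most $|w(e')|<|w(e)|$. This proves the second claim, which implies the first. □

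**Lemma 3.2.** Let $w,w'$ be generic weights that differ only at $e$, with maximizers $X,X'$. Then $X'=X$, or $X'=X\triangle\{e,e'\}$ for some $e'\in S$.

*Proof.* If $e\notin X\triangle X'$, the two weights compare $X$ and $X'$ in the same way, so $X=X'$. Otherwise put $D=(X\triangle X')-e$, and suppose that $|D|\ge2$. Let $a$ and $b$ be the heaviest and second heaviest elements of $D$. By symmetry we may assume that $X'$ is right at $a$.

By (D), we have $X\triangle\{a,c\}\in\mathcal J$ for some $c\in D+e$. If $c\ne e$, this set beats $X$ under $w$, so $c=e$. The member $X\triangle\{a,e\}$ differs from $X'$ exactly on $D-a$. As $X'$ beats it under $w'$, the set $X'$ is also right at $b$.

By (D) again, $Y=X'\triangle\{e,c'\}\in\mathcal J$ for some $c'\in D+e$. The heaviest element of $Y\triangle X=D-c'$ is $a$ or $b$, and $Y$ agrees with $X'$ there. Hence $Y$ beats $X$ under $w$, a contradiction. □

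### 3.2 Rejected and Missing Elements

A set $A\subseteq S$ of offers may contain no member of $\mathcal J$. Yokoi [24] handles this by closing $\mathcal J$ downward. That operation would fill the gaps of a delta-matroid, so we use a penalty instead.

Fix a generic $w$ and a number $M>2\max_e|w(e)|$. Let $w_A(e)=w(e)$ for $e\in A$, and $w_A(e)=w(e)-M$ otherwise. Then $w_A$ is generic. Let $\Phi(A)$ be its maximizer over $\mathcal J$, and define the *rejected* and *missing* sets by

$$\rho(A)=A\setminus\Phi(A),\qquad \mu(A)=\Phi(A)\setminus A.$$

Under $w_A$, the elements outside $A$ are negative and heavier than all elements of $A$. Lemma 3.1 therefore gives the following.

**Observation 3.3.** If $A$ contains a member of $\mathcal J$, then $\mu(A)=\emptyset$, and $\Phi(A)$ is the unique maximizer of $w$ among such members. ■

**Lemma 3.4.** For $e\notin A$, one of the following holds.

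1. $\Phi(A+e)=\Phi(A)$.
2. $e\notin\Phi(A)$ and $\Phi(A+e)=\Phi(A)+e$.
3. $e\notin\Phi(A)$ and $\Phi(A+e)=\Phi(A)+e-e'$ for some $e'\in\Phi(A)$.
4. $e\notin\Phi(A)$ and $\Phi(A+e)=\Phi(A)+e+e'$ for some $e'\notin\Phi(A)+e$.

Case 4 does not occur for a g-matroid.

*Proof.* Raising the weight of $e$ cannot displace a maximizer that contains $e$. Hence Lemma 3.2 leaves only these cases. Suppose that Case 4 occurs for a g-matroid. Then $\Phi(A)+e$ and $\Phi(A)+e'$ are members by Observation 2.1. The optimality of $\Phi(A)$ gives $w_A(e')<0$, and that of $\Phi(A+e)$ gives $w_A(e')>0$, a contradiction. □

**Lemma 3.5.** For all $A,A'\subseteq S$,

$$d(\rho(A),\rho(A'))+d(\mu(A),\mu(A'))\le d(A,A'). \tag{1}$$

For a g-matroid, $A\subseteq A'$ implies $\rho(A)\subseteq\rho(A')$.

*Proof.* It suffices to consider $A'=A+e$. In Case 1, the element $e$ either enters $\rho$ or leaves $\mu$. In Case 2, neither set changes. In Case 3, the element $e'$ either enters $\rho$ or leaves $\mu$. In Case 4, it either leaves $\rho$ or enters $\mu$. There are no other changes. □

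As in [24], a membership query counts as one step of computation.

**Lemma 3.6.** After one flip in $A$, the set $\Phi(A)$ can be updated in $O(|S|)$ time. Given any $Y\in\mathcal J$, it can be computed from scratch in $O(|S|^2)$ time.

*Proof.* By Lemma 3.2, a change in one weight requires testing only $|S|$ candidates. For the second claim, start from the weight that has the magnitudes of $w_A$ and is positive exactly on $Y$. Its maximizer is $Y$. Then correct the signs one at a time. □

## 4 Fixed Points of Nonexpansive Maps

We identify sets with $0/1$ vectors, so that $d$ is the $\ell_1$ distance. A map $f$ is *nonexpansive* if $d(f(x),f(y))\le d(x,y)$ for all $x,y$. A *box* is a product of integer intervals. A *cube* is a box of the form $[x,y]=\{v\mid x\subseteq v\subseteq y\}$, and the elements of $y\setminus x$ are its *free* elements.

**Lemma 4.1.** Let $f$ be a nonexpansive self-map of a box, and let $\pi$ be the nearest-point map onto a sub-box $K$. If $f$ has a fixed point $z\in K$, then every fixed point $v$ of $\pi\circ f$ is fixed by $f$.

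*Proof.* In each coordinate, $v=\pi(f(v))$ lies between $f(v)$ and $z$. Thus $d(f(v),v)+d(v,z)=d(f(v),z)\le d(v,z)$. □

### 4.1 Doubling

For a nonexpansive map $f:2^H\to2^H$, define

$$\hat f(x,y)=\bigl(f(x)\cap f(y),\ f(x)\cup f(y)\bigr).$$

We regard a pair as a subset of two disjoint copies of $H$. Sorting two bits is nonexpansive, so $\hat f$ is nonexpansive. The next lemma is a form of the fixed cube theorem of Bandelt and van de Vel [1]. We include a proof for completeness.

**Lemma 4.2.** The map $\hat f$ has a fixed point.

*Proof.* Let $K=[x,y]$ be a minimal cube with $f(K)\subseteq K$. Choose $t\ge1$ so that $g=f^t$ is idempotent on $K$. Then $\Pi=g(K)$ is the set of fixed points of $g$ in $K$, and $f$ permutes $\Pi$. We show that $\Pi=K$.

Applying $f$ to $v$ does not increase $\sum_{p\in\Pi}d(v,p)$. The minimizers of this sum in $K$ form a cube, which must equal $K$ by minimality. So each free element belongs to exactly half of the members of $\Pi$.

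Let $a,b$ be distinct free elements, and let $n_{ij}$ count the members of $\Pi$ with pattern $(i,j)$ on $(a,b)$. By the preceding paragraph, $n_{00}=n_{11}$ and $n_{01}=n_{10}$. As a nonexpansive image of $K$, the set $\Pi$ is connected under single flips. Hence two of its members differ only at $a$, and all four counts are positive.

The coordinatewise majority of $p,q,r\in\Pi$ is the unique point that minimizes the total distance to $p,q,r$. It is therefore fixed by $g$ and lies in $\Pi$. By induction, every pattern on $s\ge3$ free elements occurs in $\Pi$: take the majority of three members that realize the pattern except possibly at one element, using a different element for each. Thus $\Pi=K$.

Now $f^t$ is the identity on $K$, so $f$ preserves distances on $K$. Hence $f(x)$ and $f(y)$ are opposite points of $K$, which means $\hat f(x,y)=(x,y)$. □

**Lemma 4.3.** If $\hat f(x,y)=(x,y)$, then $f$ maps $[x,y]$ into itself.

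*Proof.* For $v\in[x,y]$ we have

$$d(f(x),f(v))+d(f(v),f(y))\le d(x,y)=d(f(x),f(y)).$$

So $f(v)$ agrees with $f(x)$ wherever $f(x)$ and $f(y)$ agree. □

### 4.2 Repairing Two Defects

Let $g$ be a nonexpansive self-map of a cube. The *defects* of a point $p$ are the elements of $p\triangle g(p)$. Flipping a defect $a$ changes at most one element of $g(p)$. Hence either the number of defects drops, or $a$ is replaced by one defect (possibly $a$ itself) while the others stay.

A *chase* of $a$ flips $a$, then its replacement, and so on. It *succeeds* when the number of defects drops. It *fails*, and stops, when the next element to be flipped has already been flipped in this chase.

**Lemma 4.4.** Suppose that $g$ has a fixed point.

(a) From a point with one defect, the chase succeeds and ends at a fixed point.

(b) From a point with two defects, at most three chases find a point with fewer defects.

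*Proof.* Let $z$ be a fixed point. Call a defect of $p$ *good* if it lies in $p\triangle z$, and *bad* otherwise. Since $d(g(p),z)\le d(p,z)$, at least half of the defects are good. A good defect agrees with $z$ once it is flipped. So a chase whose current defect is always good cannot fail. This proves (a).

For (b), let the defects be $a,b$, and chase $a$. Suppose that this fails at a point $p''$, whose current defect $c$ was flipped earlier at a point $p'$. Both points have defect set $\{b,c\}$, and they differ at $c$. So $c$ is bad at one of them.

Chase $b$ once from $p'$ and once from $p''$. In the chase that starts with $c$ bad, $c$ remains a bad defect until the number of defects drops. The current defect is therefore always good, and this chase succeeds. □

The pair $p',p''$ is a two-defect analogue of the points "in opposition" used by Richard [21].

### 4.3 Algorithm for Finding a Fixed Point

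Let $f:2^H\to 2^H$ be nonexpansive. Let $c(h)\ge1$ be a cost for each $h\in H$, and put $C=\sum_h c(h)$. We assume a data structure that stores $x$ and $f(x)$ and can be built in $O(C)$ time. It flips $h$ in $x$, and reports the change in $f(x)$, in $O(c(h))$ time.

For $U\subseteq H$, put $f_U(x)=f(x)\setminus U$. We are given a set $H_0\subseteq H$ such that $f_{H_0}$ reverses inclusion. The choice $H_0=H$ is always valid.

**Algorithm: FIX**

**Step 1.** Put $U:=H_0$ and $(x,y):=(\emptyset,H)$. As long as possible, add to $x$ an element of $f_U(y)\setminus x$, or delete from $y$ an element of $y\setminus f_U(x)$.

**Step 2.** While $U\ne\emptyset$, delete one element from $U$, and use Lemma 4.4 to turn $(x,y)$ into a fixed point of $\widehat{f_U}$.

**Step 3.** While $x\ne y$, do the following.

- Choose $h\in y\setminus x$, and put $f^+(v)=f(v)+h$ and $f^-(v)=f(v)-h$.
- Run two *trials* from $(x,y)$, namely a chase for $\widehat{f^+}$ and a chase for $\widehat{f^-}$. A trial is *accepted* if its endpoint is fixed by $\hat f$.
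- If some trial is accepted, replace $(x,y)$ by its endpoint. Otherwise report that $f$ has no fixed point, and stop.

**Step 4.** Return $x$.

**Theorem 4.5.** FIX finds a fixed point of $f$, or correctly reports that there is none. It can be implemented in $O((1+|H_0|)C)$ time.

*Proof.* We keep one data structure for $x$ and one for $y$, together with a list of the defects of $(x,y)$ for the doubled map in use. A flip changes $O(1)$ entries of the list.

*Step 1.* Put $g=f_{H_0}$. Since $g$ reverses inclusion, both operations preserve the relation

$$x\subseteq g(y)\subseteq g(x)\subseteq y.$$

The available operations are exactly the flips of defects. At the end, $x=g(y)$ and $y=g(x)$, so $(x,y)$ is fixed by $\hat g$. Each bit is flipped at most once, and the time is $O(C)$.

*Step 2.* Deleting one element of $U$ creates at most two defects. The map $\widehat{f_U}$ has a fixed point by Lemma 4.2, so at most four chases restore a fixed point. Each chase, and each return to an earlier point, costs $O(C)$. The step takes $O(|H_0|C)$ time and ends at a fixed point of $\hat f$.

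*Correctness of Step 3.* The pair $(x,y)$ has exactly one defect for each of $\widehat{f^\pm}$. By Lemmas 4.2 and 4.4(a), each trial ends at a fixed point $(x',y')$ of its map.

A chase with one defect simply iterates the map. By Lemma 4.3, both maps $f^\pm$ send $[x,y]$ into itself. Hence

$$x\subseteq x'\subseteq y'\subseteq y,\qquad h\notin y'\setminus x'. \tag{2}$$

So each accepted trial shrinks $y\setminus x$. When $x=y$, we have $f(x)=x$.

Suppose that $f$ has a fixed point $z$, say with $h\in z$. The map $\widehat{f^+}$ is $\hat f$ followed by projection onto the cube of pairs whose two members contain $h$. This cube contains the fixed point $(z,z)$ of $\hat f$. By Lemma 4.1, the trial for $f^+$ is accepted. The case $h\notin z$ is symmetric. Thus a negative report is correct.

*Time of Step 3.* No bit is flipped twice in a trial. By (2), a trial therefore flips only elements that are free in $[x,y]$ and not free in $[x',y']$. Acceptance is tested at $h$ alone.

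We interleave the two trials step by step on two copies of the data, as in the 2-SAT algorithm of Even, Itai and Shamir [8] (see also [23]). When one trial is accepted, we stop the other, undo its work from a log, and apply the accepted flips to its copy. The cost of the round is then proportional to the total cost of the elements that cease to be free. These costs sum to $O(C)$. A final round with no accepted trial also costs $O(C)$. □

## 5 Stable Matchings on Delta-Matroids

### 5.1 Model Formulation

Let $G=(V,E)$ be a graph without loops or isolated vertices. Parallel edges are allowed. Each agent $k\in V$ has a delta-matroid $(E_k,\mathcal J_k)$ and a generic weight $w_k:E_k\to\mathbf R$. For $X\subseteq E$, write $X_k=X\cap E_k$.

**Definition 5.1.** A set $X\subseteq E$ is a *stable matching* if it satisfies two conditions.

1. $X$ is *feasible*, that is, $X_k\in\mathcal J_k$ for all $k$.
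2. The set $E\setminus X$ can be partitioned into sets $R_k\subseteq E_k$ such that each $X_k$ maximizes $w_k$ among the members of $\mathcal J_k$ contained in $X_k\cup R_k$. ■

Thus each unused edge is turned down by one of its ends, as in the kernels of Fleiner [11].

To compare this with earlier notions, suppose that the weights are positive. Following [24], an edge $e\in E_k\setminus X$ is *dominated at* $k$ if $X_k+e\notin\mathcal J_k$, and every $e'\in X_k$ with $X_k+e-e'\in\mathcal J_k$ has $w_k(e')>w_k(e)$.

**Proposition 5.2.** Suppose that all weights are positive and that every edge has an end with a g-matroid. A feasible $X$ is stable if and only if the following hold.

(i) Every edge outside $X$ is dominated at one of its ends.

(ii) No agent $k$ has distinct edges $e,e'\in E_k\setminus X$ such that $X_k+e+e'\in\mathcal J_k$ and neither edge is dominated at its other end.

If all agents have g-matroids, (ii) follows from (i).

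*Proof.* Apply Lemma 3.1 to the members contained in $X_k\cup R_k$. It shows that $X_k$ is their maximizer if and only if every edge of $R_k$ is dominated at $k$ and no two edges of $R_k$ can be added to $X_k$ together. This gives the necessity of (i) and (ii).

Conversely, assign each edge outside $X$ to an end at which it is dominated, preferring an end with a g-matroid. If $k$ has a g-matroid, no two edges of $R_k$ can be added together, by Observation 2.1. If $k$ does not, then no edge of $R_k$ is dominated at its other end, and (ii) gives the same conclusion.

The last claim also follows from Observation 2.1. □

Condition (i) is the stability condition of [24]. For hospitals with lower quota two that may close, (ii) excludes the blocking coalitions of [2, 3].

When adjacent agents both lack g-matroids, Definition 5.1 need not exclude every joint deviation. For example, if two agents share two parallel edges and each accepts only both or neither, the empty matching is stable.

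### 5.2 Characterization through Fixed Points

Let $\Phi_k,\rho_k,\mu_k$ be the maps of Section 3.2 for agent $k$. Put $H=\{(k,e)\mid k\in V,\ e\in E_k\}$. For $x\subseteq H$, let $x_k=\{e\mid(k,e)\in x\}$ be the set of offers to $k$. Writing $k'$ for the other end of $e$, define

$$f(x)=\{(k,e)\in H\mid e\notin\rho_{k'}(x_{k'})\}. \tag{3}$$

Summing (1) over the agents gives

$$d(f(x),f(y))+\sum_k d(\mu_k(x_k),\mu_k(y_k))\le d(x,y). \tag{4}$$

In particular, $f$ is nonexpansive. Call a fixed point $x$ *complete* if all sets $\mu_k(x_k)$ are empty. Let $X(x)$ be the set of edges offered to both ends.

**Lemma 5.3.** The stable matchings are exactly the sets $X(x)$ for complete fixed points $x$. For such a point, $X(x)\cap E_k=\Phi_k(x_k)$ for all $k$.

*Proof.* Let $x$ be a complete fixed point. By (3), an edge is rejected by $k$ exactly when it is not offered to $k'$. Hence

$$X(x)\cap E_k=x_k\setminus\rho_k(x_k)=\Phi_k(x_k).$$

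An edge that is not offered to $k'$ is not rejected by $k'$. So the sets $R_k=\rho_k(x_k)$ partition $E\setminus X(x)$, and Observation 3.3 gives stability.

Conversely, let $X$ be stable with partition $\{R_k\}$, and put $x_k=X_k\cup R_k$. Observation 3.3 gives $\Phi_k(x_k)=X_k$. Thus $\rho_k(x_k)=R_k$ and $\mu_k(x_k)=\emptyset$. An edge of $E_k$ lies in $x_k$ exactly when it is not in $R_{k'}$. So $f(x)=x$ and $X(x)=X$. □

### 5.3 Structure of Stable Matchings

The next theorem extends the dichotomy of [24, Theorem 4.7] and gives a rural hospital property. The argument for (a) is Feder's argument for the uniqueness of network outputs [10].

**Theorem 5.4.**

(a) Either every fixed point of $f$ is complete, or none is.

(b) Any two stable matchings $X,Y$ satisfy $|X_k|\equiv|Y_k|\pmod 2$ for every $k$. If $k$ has a g-matroid, then $|X_k|=|Y_k|$.

*Proof.* For fixed points $x,y$, inequality (4) forces $\mu_k(x_k)=\mu_k(y_k)$ for all $k$. This proves (a).

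Since $d(f(x),f(y))=d(x,y)$, inequality (1) also forces $d(\rho_k(x_k),\rho_k(y_k))=d(x_k,y_k)$ for all $k$. So $\rho_k$ changes at every flip of a shortest path from $x_k$ to $y_k$. Case 2 of Lemma 3.4 therefore never occurs on this path. Cases 1 and 3 preserve $|\Phi_k|$, and Case 4 changes it by two. Now Lemma 5.3 gives (b). □

### 5.4 Algorithm for Finding a Stable Matching

Let $V_0\subseteq V$ be a given set such that every agent outside $V_0$ has a g-matroid. One may always take $V_0=V$. Put $m_0=\sum_{k\in V_0}|E_k|$ and $\sigma=\sum_{k\in V}|E_k|^2$.

**Algorithm: DMSM**

**Step 1.** Run FIX on the map (3), with $H_0=\{(k,e)\in H\mid k'\in V_0\}$.

**Step 2.** If it returns a complete fixed point $x$, output $X(x)$. Otherwise report that no stable matching exists.

We can now prove the main theorem.

**Theorem 5.5.** Let each agent of an arbitrary graph have a generic weight and a delta-matroid, given by a membership oracle and one member. Then DMSM finds a stable matching, or correctly reports that none exists, in $O((1+m_0)\sigma)$ time. This is $O(|E|^3)$ in general, and $O(\sigma)$ when all families are promised to be g-matroids.

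*Proof.* By Lemma 3.5, the map $f_{H_0}$ reverses inclusion. Also $|H_0|=m_0$. Store $x_k$ and $\Phi_k(x_k)$ for each agent. By Lemma 3.6, this is a data structure as in Section 4.3, with $c(k,e)=|E_k|$ and $C=\sigma$.

Theorem 4.5 gives the time bound. Together with Lemma 5.3 and Theorem 5.4(a), it also gives correctness. Finally, $m_0\le2|E|$ and $\sigma\le2|E|^2$. □

## 6 Lower Bounds

### 6.1 Queries for Generalized Matroids

**Theorem 6.1.** Let $G$ be a bipartite graph in which no component is a single edge. Consider an algorithm, with the oracles of Theorem 5.5, that decides existence for all g-matroid instances on $G$ with positive weights. Even if it is randomized with error probability at most $1/3$, it makes at least $\sigma/72$ queries in expectation on some instance.

*Proof.* The degrees of the two ends of each edge sum to at least three, so $\sigma\ge3|E|$. Hence

$$\sum_k\lfloor|E_k|^2/4\rfloor\ge(\sigma-2|E|)/4\ge\sigma/12.$$

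Name the sides $I,J$ so that $N=\sum_{i\in I}\lfloor|E_i|^2/4\rfloor\ge\sigma/24$.

Choose $X\subseteq E$ with $|X_i|=\lfloor|E_i|/2\rfloor$ for all $i\in I$. Put $\mathcal J_i=\{X_i\}$ for $i\in I$, and $\mathcal J_j=\{Y\mid X_j\subseteq Y\subseteq E_j\}$ for $j\in J$. Choose positive generic weights such that each $i\in I$ prefers all edges outside $X$ to all edges in $X$. Supply the sets $X_k$ as the initial members. In this instance, $X$ is stable.

For $i\in I$, $a\in E_i\setminus X$ and $b\in X_i$, form another instance by adding $X_i+a-b$ to $\mathcal J_i$. This family is still a g-matroid. The set $X$ remains the only feasible matching, but $a$ is now dominated at neither end. So there is no stable matching.

The two instances differ in the answer to one query. On the first instance, the algorithm must therefore make this query with probability at least $1/3$. There are $N$ such queries. □

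We do not know whether the factor $1+m_0$ in Theorem 5.5 can be removed.

### 6.2 Families That Are Not Delta-Matroids

Definition 5.1 makes sense for arbitrary nonempty families. A *quota agent* has a family of the form $\{Y\mid l\le|Y|\le u\}$, which is a g-matroid. The next proof follows the principle that copying a bit makes network stability hard [10, 20].

**Theorem 6.2.** Fix a nonempty family $\mathcal J\subseteq2^S$ that is not a delta-matroid. Consider bipartite instances in which every agent either has a copy of $\mathcal J$ or is a quota agent of degree at most three. If generic weights of both signs are allowed, deciding whether a stable matching exists is NP-complete.

*Proof.* The degrees are bounded, so $X$ and $\{R_k\}$ form a certificate that can be checked in polynomial time. For hardness, we reduce from satisfiability in which every clause has at most three literals, all positive or all negative [15].

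*The splitter.* Choose $T,T'\in\mathcal J$ and $e\in Z=T\triangle T'$ that violate (D), with $|Z|$ minimum. Then $|Z|\ge3$. By minimality, $T'$ is the only member that agrees with $T$ outside $Z$ and differs from $T$ at $e$. Write $\{T,T'\}=\{T^0,T^1\}$, where $e\in T^1$.

Take weights whose magnitudes are distinct powers of two, so that sets are compared lexicographically. The elements of $S\setminus Z$ are heaviest, then comes $e$, and then $Z-e$. Give $e$ a positive sign, and choose all other signs so that $T$ is right there. Then $T^1$ is the best member of $\mathcal J$, and $T^0$ is the best member contained in $S-e$. Fix distinct $a,b\in Z-e$, and note that $T^0$ and $T^1$ differ at both.

*The agents.* We direct the edges and use four kinds of agents.

- A *splitter* has the family and weights above, with input $e$ and outputs $S-e$.
- An *inverter* has an input of weight 2, an output of weight 1, and upper quota one.
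- A *sink* has one input of positive weight and no constraint.
- A *clause agent* has at most three inputs, positive generic weights, and only a lower quota of one.

Every output of a splitter will enter an inverter or a sink. Call $X$ *consistent* if each splitter holds $T^0$ or $T^1$, each inverter holds exactly one edge, and each clause agent holds at least one edge. A consistent set is stable, as we see by assigning each unused edge to its tail.

Conversely, let $X$ be stable. An inverter, sink or clause agent $k$ has no input in $R_k$, since it could improve by taking that input. So, for a splitter $k$, the set $X_k\cup R_k$ is $S$ or $S-e$. Accordingly $X_k$ is $T^1$ or $T^0$, and $e\notin R_k$ in both cases. Thus all unused edges are assigned to their tails. An inverter without its input therefore takes its output. Hence $X$ is consistent.

*The wiring.* Give an edge the value 1 if it is in $X$, and 0 otherwise. A *unit* is a splitter on side $I$ whose outputs $a,b$ enter inverters and whose other outputs enter sinks, all on side $J$. The unit has one input and two outputs, all directed from $J$ to $I$. In consistent sets, each of the two outputs either always equals the input or always negates it.

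If an output negates the input, feed it into a further unit. Keep the corresponding output of that unit, and end its other output in a sink on side $I$. This produces a *copier*, whose two outputs both equal its input.

For each variable, form a ring of at least two copiers, with the first output of each feeding the next. The ring has exactly two consistent states, and its second outputs all carry the chosen value. Use one such output for each occurrence of the variable, and end spare outputs in sinks.

A positive clause is an agent on side $I$ that receives these outputs directly. A negative clause is an agent on side $J$ that receives them through inverters on side $I$. The graph is bipartite and has polynomial size. It has a consistent set exactly when the formula is satisfiable. □

The proof uses both signs for a reason. The family $\{\emptyset,\{a\},\{b\},\{a,b\},\{a,b,c\}\}$ is not a delta-matroid. With positive weights, however, only $c$ is ever rejected and nothing is missing. So (1) holds, and DMSM still applies.

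## 7 Stable Allocations on Jump Systems

### 7.1 Model Formulation

Let $\|\cdot\|$ be the $\ell_1$ norm, $y^+$ the positive part of a vector $y$, and $\chi_e$ the unit vector of $e$. For integer vectors $x,y$, a *step from $x$ to $y$* is a vector $s=\pm\chi_e$ with $\|x+s-y\|<\|x-y\|$.

A nonempty set $Q\subseteq\mathbf Z^S$ is a *jump system* [6] if the following holds for all $x,y\in Q$ and every step $s$ from $x$ to $y$: either $x+s\in Q$, or $x+s+s'\in Q$ for some step $s'$ from $x+s$ to $y$. Examples are delta-matroids and the integer points of integral g-polymatroids. A nonempty intersection of a jump system with a box is a jump system.

Each agent $k$ now has a jump system $Q_k\subseteq\{0,\dots,B\}^{E_k}$ and a utility

$$u_k(y)=\sum_{e\in E_k}\sum_{t=1}^{y(e)}w_k(e,t).$$

Here $w_k$ is a generic integer weight on $E_k\times\{1,\dots,B\}$ that decreases in $t$, and $|w_k|\le W$. We call such a utility *generic separable concave*. We are given $B$, $W$, an evaluation oracle for $u_k$, a membership oracle for $Q_k$, and one member of $Q_k$. For $x\in\mathbf Z^E$, let $x_k$ be its restriction to $E_k$.

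**Definition 7.1.** A vector $x\in\mathbf Z^E$ is a *stable allocation* if it satisfies two conditions.

1. $x_k\in Q_k$ for all $k$.
2. The set $E$ can be partitioned into sets $R_k\subseteq E_k$ such that each $x_k$ maximizes $u_k$ over
$$\{y\in Q_k\mid y(e)\le x(e)\ \text{ for all } e\in E_k\setminus R_k\}. \tag{5}$$ ■

For $B=1$ this is Definition 5.1.

Linear utilities with generic integer coefficients $v(e)$ are also covered. The proof of Lemma 3.1, with steps in place of flips, shows that such a utility has a unique maximizer on any finite jump system, and that every other point can be improved in at most two steps. The weights $w_k(e,t)=Nv(e)-t$, with an integer $N>2|E_k|B^2$, give the same maximizers.

If $v>0$ and $Q_k$ comes from an integral g-polymatroid, an improvement that raises two coordinates can be replaced by one that raises only one. Condition 2 then says that each edge has an end that cannot gain by increasing it. This is the integer version of [24, Definition 7.1].

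### 7.2 Characterization through Fixed Points

For $a\in\{0,\dots,2B\}^{E_k}$, let $\varphi_k(a)$ maximize the function

$$u_k(y)-3W\|(y-a)^+\| \tag{6}$$

over $y\in Q_k$. Put $\rho_k(a)=(a-\varphi_k(a))^+$ and $\mu_k(a)=(\varphi_k(a)-a)^+$.

**Lemma 7.2.** The maximizer $\varphi_k(a)$ is unique. If $Q_k$ has a member $y\le a$, then $\varphi_k(a)$ is the unique best such member under $u_k$. Moreover, $\rho_k$ and $\mu_k$ satisfy (1).

*Proof.* Regard $(e,1),\dots,(e,B)$ as copies of $e$. Let $\tilde{\mathcal J}$ consist of the sets of copies whose count vector lies in $Q_k$.

We check (D). Take $X,Y\in\tilde{\mathcal J}$ and a copy of $e$ in $X\triangle Y$. If both $X\setminus Y$ and $Y\setminus X$ contain copies of $e$, a swap preserves the count vector. Otherwise the flip is a step from the count vector of $X$ to that of $Y$. A second step, if needed, is realized by flipping another element of $X\triangle Y$. So $\tilde{\mathcal J}$ is a delta-matroid.

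Apply Section 3.2 to it with $M=3W$, and put $A(a)=\{(e,t)\mid 1\le t\le\min(a(e),B)\}$. The penalized weights for $A(a)$ decrease in $t$. So the unique best set with count vector $y$ is $A(y)$, and its weight is (6). Hence $\varphi_k(a)$ is unique and $\Phi(A(a))=A(\varphi_k(a))$. Observation 3.3 gives the second claim.

Now raise $a(e)$ by one. By Lemma 3.4, $\varphi_k(a)$ changes by $0$, by $\chi_e$, or by $\chi_e\pm\chi_{e'}$ for some $e'$. So $a-\varphi_k(a)$ moves by distance at most one. Splitting this vector into its positive and negative parts gives (1). □

Define a self-map of $\{0,\dots,2B\}^H$ by

$$f(a)(k,e)=2B-\rho_{k'}(a_{k'})(e), \tag{7}$$

where $a_k(e)=a(k,e)$. Again, call a fixed point *complete* if all vectors $\mu_k(a_k)$ vanish.

**Lemma 7.3.** The map (7) is nonexpansive, and either all or none of its fixed points are complete. A stable allocation exists if and only if a complete fixed point $a$ exists. In that case, $x_k=\varphi_k(a_k)$ defines a stable allocation.

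*Proof.* Lemma 7.2 gives (4), which implies the first sentence.

Let $a$ be a complete fixed point. For an edge $e$ with ends $k,k'$, we have

$$\varphi_k(a_k)(e)=2B-\rho_{k'}(a_{k'})(e)-\rho_k(a_k)(e).$$

This is symmetric in the two ends, so $x(e)$ is well defined. Also $a_k(e)+a_{k'}(e)=2B+x(e)$. Assign $e$ to an end whose offer is at least $B$. Then the set (5) contains $x_k$ and lies in $\{y\in Q_k\mid y\le a_k\}$. By Lemma 7.2, $x$ is stable.

Conversely, let $x$ be stable. Put $a_k(e)=2B$ for $e\in R_k$, and $a_k(e)=x(e)$ otherwise. Then $\varphi_k(a_k)=x_k$. So $\rho_k(a_k)$ equals $2B-x(e)$ on $R_k$ and zero elsewhere, and $a$ is a complete fixed point. □

### 7.3 Algorithm for Finding a Stable Allocation

We use two known algorithms.

**Theorem 7.4** (Shioura and Tanaka [22]). Let $Q\subseteq\{0,\dots,B\}^S$ be a jump system, given by a membership oracle and one member. A separable concave function, given by an evaluation oracle, can be maximized over $Q$ with a number of operations polynomial in $|S|$ and $\log B$. ■

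**Theorem 7.5** (Fan and Kim [9]; see also [25]). Let $g:[0,1]^n\to[0,1]^n$ be $\ell_1$-nonexpansive and computable in polynomial time at rational points. A rational point $p$ with $\|g(p)-p\|\le\varepsilon$ can be found deterministically in time polynomial in $n$ and $\log(1/\varepsilon)$, counting each evaluation as one step. The query points have polynomial bit length. ■

A map as in Theorem 7.5 always has a fixed point, but a nonexpansive map of an integer box need not. The next lemma decides which case occurs.

**Lemma 7.6.** Let $f$ be a nonexpansive self-map of $\{0,\dots,b\}^n$, given by an oracle. In time polynomial in $n$ and $\log b$, one can find a fixed point of $f$ or conclude that there is none.

*Proof.* Extend $f$ to the real box $[0,b]^n$ by the Lovász extension

$$\bar f(p)=\int_0^1 f(\lfloor p+\theta\mathbf 1\rfloor)\,d\theta.$$

It can be evaluated with $n+1$ calls to $f$. It is nonexpansive because $\int_0^1|\lfloor s+\theta\rfloor-\lfloor t+\theta\rfloor|\,d\theta=|s-t|$.

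Put $\delta_j=(3n)^{j-n-2}$. By Theorem 7.5 and scaling, find $p$ with $\|\bar f(p)-p\|\le\delta_0$. For some $j\in\{0,\dots,n\}$, no coordinate of $p$ has its distance to $\mathbf Z$ in $(\delta_j,\delta_{j+1}]$. Round the coordinates whose distance is at most $\delta_j$, and put $\eta=\delta_{j+1}<1$. The new point, still denoted $p$, satisfies

$$\|\bar f(p)-p\|\le\delta_0+2n\delta_j\le\eta.$$

Each of its coordinates is an integer or is farther than $\eta$ from $\mathbf Z$.

Let $K$ be the box between $\lfloor p\rfloor$ and $\lceil p\rceil$, and let $\pi$ be the projection onto $K$. Suppose that $f$ has a fixed point $z$. We claim that $y=\pi(z)$ is also fixed. Put $v=f(y)$. Nonexpansiveness gives

$$\|v-z\|\le\|y-z\|,\qquad \|v-p\|\le\|y-p\|+\eta. \tag{8}$$

Since $y$ lies coordinatewise between $z$ and $p$, adding these inequalities yields

$$\sum_i\bigl(|v_i-z_i|+|v_i-p_i|-|z_i-p_i|\bigr)\le\eta.$$

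The $i$th term is twice the distance from $v_i$ to the interval between $z_i$ and $p_i$. An integer outside this interval is farther than $\eta$ from it. So $v_i$ lies in the interval and, being an integer, lies between $z_i$ and $y_i$. Hence $\|v-p\|=\|v-y\|+\|y-p\|$. Now (8) gives $\|v-y\|\le\eta<1$, which proves the claim.

The box $K$ is a translate of a cube. Run FIX on the restriction of $\pi\circ f$ to $K$, with $H_0$ the set of all its coordinates. If $f$ has any fixed point, it has one in $K$ by the claim. FIX then returns a point, and this point is fixed by $f$ by Lemma 4.1. So if FIX returns no point, or a point not fixed by $f$, then $f$ has no fixed point. □

**Theorem 7.7.** Let each agent of an arbitrary graph have a jump system and a generic separable concave utility, given as in Section 7.1. One can find a stable allocation, or conclude that none exists, deterministically in time polynomial in $|E|$, $\log B$ and $\log W$.

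*Proof.* The function (6) is separable concave. By Theorem 7.4, the map (7) can therefore be evaluated in polynomial time. Apply Lemma 7.6 to it. By Lemma 7.3, a stable allocation exists exactly when this returns a complete fixed point, and that point yields one. □

## References

[1] H.-J. Bandelt and M. van de Vel: A fixed cube theorem for median graphs, *Discrete Mathematics*, **67** (1987), pp. 129–137.

[2] P. Biró, T. Fleiner, R. W. Irving, and D. F. Manlove: The college admissions problem with lower and common quotas, *Theoretical Computer Science*, **411** (2010), pp. 3136–3153.

[3] N. Boehmer and K. Heeger: A fine-grained view on stable many-to-one matching problems with lower and upper quotas, *Proc. 16th WINE*, 2020, pp. 31–44; arXiv:2009.14171.

[4] A. Bouchet: Greedy algorithm and symmetric matroids, *Mathematical Programming*, **38** (1987), pp. 147–159.

[5] A. Bouchet: Matchings and Δ-matroids, *Discrete Applied Mathematics*, **24** (1989), pp. 55–62.

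[6] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics*, **8** (1995), pp. 17–32.

[7] G. Csáji, T. Király, and Y. Yokoi: Solving the maximum popular matching problem with matroid constraints, arXiv:2209.02195, 2022.

[8] S. Even, A. Itai, and A. Shamir: On the complexity of timetable and multicommodity flow problems, *SIAM Journal on Computing*, **5** (1976), pp. 691–703.

[9] C. Fan and J. Kim: Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, arXiv:2612.20066, 2026.

[10] T. Feder: *Stable Networks and Product Graphs*, Memoirs of the American Mathematical Society, no. 555, 1995.

[11] T. Fleiner: A fixed-point approach to stable matchings and some applications, *Mathematics of Operations Research*, **28** (2003), pp. 103–126.

[12] T. Fleiner: The stable roommates problem with choice functions, *Algorithmica*, **58** (2010), pp. 82–101.

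[13] T. Fleiner and N. Kamiyama: A matroid approach to stable matchings with lower quotas, *Proc. 23rd SODA*, 2012, pp. 135–142.

[14] D. Gale and L. S. Shapley: College admissions and the stability of marriage, *American Mathematical Monthly*, **69** (1962), pp. 9–15.

[15] E. M. Gold: Complexity of automaton identification from given data, *Information and Control*, **37** (1978), pp. 302–320.

[16] C.-C. Huang: Classified stable matching, *Proc. 21st SODA*, 2010, pp. 1235–1253.

[17] R. W. Irving: An efficient algorithm for the "stable roommates" problem, *Journal of Algorithms*, **6** (1985), pp. 577–595.

[18] S. Iwata and Y. Yokoi: Finding a stable allocation in polymatroid intersection, *Mathematics of Operations Research*, **45** (2020), pp. 63–85.

[19] A. V. Karzanov: On a stable partnership problem with integer choice functions, arXiv:2603.24433, 2026.

[20] E. W. Mayr and A. Subramanian: The complexity of circuit value and network stability, *Journal of Computer and System Sciences*, **44** (1992), pp. 302–323.

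[21] A. Richard: Local negative circuits and fixed points in Boolean networks, arXiv:0910.0750, 2009.

[22] A. Shioura and K. Tanaka: Polynomial-time algorithms for linear and convex optimization on jump systems, *SIAM Journal on Discrete Mathematics*, **21** (2007), pp. 504–522.

[23] A. Subramanian: A new approach to stable matching problems, *SIAM Journal on Computing*, **23** (1994), pp. 671–700.

[24] Y. Yokoi: A generalized polymatroid approach to stable matchings with lower quotas, Technical Report METR 2015-21, University of Tokyo, 2015; *Mathematics of Operations Research*, **42** (2017), pp. 238–255. Numbering follows the report.

[25] Computing fixed points of $\ell_1$-contractions in polynomial time, arXiv:2612.23939, 2026.
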